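\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_m}
\newcommand{\He}{\mathrm{He}}
\newcommand{\slope}{\mathrm{slope}[0,1]}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\Pd}{\mathcal{P}_{\mathrm{d}}}
\newcommand{\Pod}{\mathcal{P}_{\mathrm{od}}}

\title{\LARGE\bf On Rank-One Dual Solutions of LMIs with\\
Static O'Shea-Zames-Falb Multipliers:\\
A Short Proof by a Max-Min Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns continuous-time feedback systems with a repeated
nonlinearity whose slopes lie in $[0,1]$ and a feedthrough matrix of norm
less than one. Their absolute stability can be tested by a linear matrix
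inequality (LMI) with static O'Shea-Zames-Falb multipliers. Gyotoku et al.\
proved that a rank-one solution of the dual LMI yields a destabilizing
nonlinearity and a nonzero equilibrium point, both for general and for odd
nonlinearities. We give a shorter, self-contained proof of these two
theorems. A max-min formula produces the nonlinearity directly from the dual
solution. It replaces the case analysis and the sorting procedure of the
original proof, and the odd case follows from the same formula by taking an
odd part.
\end{abstract}

\section{Introduction}

A linear system in feedback with several copies of one scalar nonlinearity is
a common model for optimization algorithms \cite{LRP} and for control loops
containing neural networks \cite{YSA}. When only slope bounds on the
nonlinearity are available, one asks for absolute stability, that is, global
asymptotic stability for every nonlinearity within the bounds. A standard
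test combines integral quadratic constraints \cite{MR} with
O'Shea-Zames-Falb (OZF) multipliers \cite{OShea,ZF} and takes the form of a
linear matrix inequality (LMI). Failure of this test does not by itself show
instability.

Gyotoku, Yuno, Ebihara, Magron, Peaucelle, and Tarbouriech \cite{G24} found
an instability certificate in the dual LMI. For slopes in $[0,1]$ and a
feedthrough matrix of norm less than one, they showed that a rank-one dual
solution gives an admissible nonlinearity for which the loop has a nonzero
equilibrium. Most of their proof is spent on showing that $m$ points
$(z_i^*,w_i^*)$, read off from the dual solution, lie on the graph of an
admissible function. They treat two cases of coinciding abscissas and bound
two families of difference quotients. The function is then built by sorting
the points and joining them by segments. For odd nonlinearities the argument
starts again, with three cases and three families. The discrete-time sequel
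\cite{G25} proceeds in the same way, and we know of no other proof.

In this paper we prove both theorems of \cite{G24} from one short lemma. The
proof is simpler in three respects.
1) With $z_0^*=w_0^*=0$, the nonlinearity is
\begin{equation}\label{eq:formula}
 \phi_{\wc}(s)=\max_{0\le i\le m}\min\{w_i^*,\ s-z_i^*+w_i^*\}.
\end{equation}
This is a function with slopes in $[0,1]$ whatever the data are, so we only
have to check that it passes through the points. No case distinction or
sorting is needed.
2) The hypothesis of the lemma is the dual constraint read entry by entry.
It persists when we add the origin or, in the odd case, the mirror images of
the points. Neither needs a separate analysis.
3) That the equilibrium is nonzero follows from the interpolation, without a
further estimate on the dual solution.

We finally record what is borrowed. The theorems belong to \cite{G24}, as
does the step of adding the $(i,j)$ and $(j,i)$ entries of the dual
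constraint. The origin and the mirror images also appear in the construction
of \cite{G24}, after the case analysis. Formula \eqref{eq:formula} is
McShane's extension formula \cite{McShane} for the one-sided distance
$\max\{p-q,0\}$; see \cite{Mustata} for extensions on quasi-metric spaces.
Links between OZF multipliers and interpolation are studied in
\cite{SSCK,VSL}, and \cite{KS} uses duality to construct destabilizing
nonlinearities for a lifted discrete-time system. Our contribution is the
shorter proof, which invokes none of these results.

Notation: $\mathbb{S}^n$ and $\mathbb{S}^n_+$ are the symmetric and the
positive semidefinite $n\times n$ matrices. $\R^m_+$ is the nonnegative
orthant, $\one$ is the vector of ones, and $\He\{A\}:=A+A^T$. The symbol
$\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
$\mathbb{Z}_0^m$ is the set of real $m\times m$ matrices with zero diagonal
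and nonpositive off-diagonal entries. $\Pd$ and $\Pod$ keep the diagonal and
the off-diagonal part of a matrix, respectively.

\section{Feedback System and Max-Min Interpolation}

\subsection{Basic Setting}

\begin{Definition}
For $\phi:\R\to\R$, we say that $\phi$ has slopes in $[0,1]$ if
$0\le\phi(p)-\phi(q)\le p-q$ whenever $p>q$. If also $\phi(0)=0$, we write
$\phi\in\slope$. The map $\mathrm{diag}_m(\phi):\R^m\to\R^m$ applies $\phi$
to each coordinate.
\end{Definition}

Let $\Phi=\mathrm{diag}_m(\phi)$ with $\phi\in\slope$, and consider
\begin{equation*}
 \Sigma:\quad \dot x=Ax+Bw,\quad z=Cx+Dw,\quad w=\Phi(z),
\end{equation*}
where $x(t)\in\R^n$ and $z(t),w(t)\in\R^m$. As in \cite{G24}, the matrix $A$
is Hurwitz and $\|D\|<1$. We call $\Sigma$ stable if $x=0$ is globally
asymptotically stable.

Since $\Phi$ is $1$-Lipschitz and $\|D\|<1$, the map
$w\mapsto\Phi(Cx+Dw)$ is a contraction for each $x$. Its unique fixed point
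$\kappa(x)$ is Lipschitz in $x$, and $\kappa(0)=0$. Thus $\Sigma$ is
well-posed: it is the differential equation $\dot x=Ax+B\kappa(x)$, which
has one solution for each initial state.

\subsection{Max-Min Interpolation}

The next lemma serves for both theorems.

\begin{Lemma}\label{lem}
Let $\mathcal{I}$ be a nonempty finite set, and let the real numbers
$w_i,v_i,f_i,g_i$ $(i\in\mathcal{I})$ satisfy
\begin{equation}\label{eq:key}
 w_iv_j\le g_i+f_j,\quad w_iv_i=g_i+f_i\quad(i,j\in\mathcal{I}).
\end{equation}
Then the function
\begin{equation*}
 \psi(s):=\max_{i\in\mathcal{I}}\min\{w_i,\ s-v_i\}
\end{equation*}
has slopes in $[0,1]$, and $\psi(w_j+v_j)=w_j$ for all $j\in\mathcal{I}$.
\end{Lemma}

\begin{proof}
When $s$ grows by $\delta>0$, each of $w_i$ and $s-v_i$ grows by an amount in
$[0,\delta]$. So do the minima, and so does their maximum.

At $s=w_j+v_j$, the $j$-th minimum equals $w_j$. If the $i$-th were larger,
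we would have $w_i>w_j$ and $v_j>v_i$. But \eqref{eq:key} gives
\begin{equation*}
 (w_i-w_j)(v_j-v_i)=w_iv_j+w_jv_i-w_iv_i-w_jv_j\le0,
\end{equation*}
because $f_i,f_j,g_i,g_j$ cancel. Hence the maximum is $w_j$.
\end{proof}

\section{Main Result for Slope-Restricted Nonlinearities}

\subsection{The Stability LMI and Its Dual}

The static OZF test asks for $P\in\mathbb{S}^n$ and $M\in\R^{m\times m}$
such that
\begin{equation}\label{eq:primal}
 \He\left\{\begin{bmatrix}PA&PB\\0&0\end{bmatrix}
 +\begin{bmatrix}C^T\\D^T-I_m\end{bmatrix}M
 \begin{bmatrix}0&I_m\end{bmatrix}\right\}\prec0.
\end{equation}
Here $M$ must be doubly hyperdominant: its off-diagonal entries are
nonpositive, and its row and column sums are nonnegative. The test only
motivates what follows, and our proofs start from its dual as formulated in
\cite{G24}. For $H\in\mathbb{S}^{n+m}_+$, with upper blocks
$H_{11}\in\mathbb{S}^n_+$ and $H_{12}\in\R^{n\times m}$, put
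\begin{equation*}
 Y:=\begin{bmatrix}0&I_m\end{bmatrix}H
 \begin{bmatrix}C^T\\D^T-I_m\end{bmatrix}.
\end{equation*}

\noindent\textbf{Dual LMI (slope-restricted case)}\\
The unknowns are $H\in\mathbb{S}^{n+m}_+$, $f,g\in\R^m_+$, and
$X\in\mathbb{Z}_0^m$, not all zero, and the constraints are
\begin{subequations}\label{eq:dual}
\begin{align}
 &\He\{AH_{11}+BH_{12}^T\}=0,\label{eq:dual-a}\\
 &Y=\one f^T+g\one^T+X.\label{eq:dual-b}
\end{align}
\end{subequations}

\subsection{Extraction of a Destabilizing Nonlinearity}

\begin{Theorem}[{\cite[Theorem 1]{G24}}]\label{th:1}
Let $\|D\|<1$, and let \eqref{eq:dual} have a solution with
$\mathrm{rank}(H)=1$. Write
\begin{equation}\label{eq:H}
 H=\begin{bmatrix}h_1\\h_2\end{bmatrix}
   \begin{bmatrix}h_1\\h_2\end{bmatrix}^T,\quad
 z^*:=Ch_1+Dh_2,\quad w^*:=h_2,
\end{equation}
with $h_1\in\R^n$ and $h_2\in\R^m$. Then:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
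\item $h_1\ne0$.
\item Some $\phi_{\wc}\in\slope$ satisfies $\phi_{\wc}(z_i^*)=w_i^*$ for
$i=1,\dots,m$.
\item For any such $\phi_{\wc}$ and $\Phi=\mathrm{diag}_m(\phi_{\wc})$, the
solution of $\Sigma$ from $x(0)=h_1$ is $x(t)=h_1$ $(t\ge0)$. Hence $\Sigma$
is not stable.
\end{enumerate}
\end{Theorem}

\begin{proof}
We begin with (ii), from which (i) will follow.

\noindent\underline{proof of (ii)}\ \
Put $w:=w^*$ and $v:=z^*-w^*$, so that $Y=wv^T$. Then \eqref{eq:dual-b} reads
$w_iv_j=g_i+f_j+X_{ij}$, with $X_{ij}\le0$ and $X_{ii}=0$. This gives
\eqref{eq:key} on $\{1,\dots,m\}$. As $f,g\in\R^m_+$, it remains true on
$\{0,\dots,m\}$ with $w_0=v_0=f_0=g_0=0$. Take $\phi_{\wc}:=\psi$ from
Lemma~\ref{lem}. The index $0$ gives $\phi_{\wc}(0)=0$, and the other indices
give $\phi_{\wc}(z_i^*)=w_i^*$.

\noindent\underline{proof of (i)}\ \
With $\Phi=\mathrm{diag}_m(\phi_{\wc})$, assertion (ii) says that
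$h_2=\Phi(Ch_1+Dh_2)$, that is, $h_2=\kappa(h_1)$. So $h_1=0$ would give
$h_2=0$ and $H=0$, contrary to $\mathrm{rank}(H)=1$.

\noindent\underline{proof of (iii)}\ \
The vector field at $h_1$ is $a:=Ah_1+B\kappa(h_1)=Ah_1+Bh_2$. Constraint
\eqref{eq:dual-a} reads $ah_1^T+h_1a^T=0$, so
\begin{equation*}
 0=a^T(ah_1^T+h_1a^T)h_1=\|a\|^2\|h_1\|^2+(a^Th_1)^2.
\end{equation*}
By (i), $a=0$. Thus $h_1$ is a nonzero equilibrium point.
\end{proof}

\subsection{Concrete Form and Numerical Example}

The function obtained in the proof is \eqref{eq:formula}. For its first
example, \cite{G24} reports the rounded data
\begin{align*}
 z^*&=[-0.1277\ \ {-0.4363}\ \ 0.7985\ \ 0.4179]^T,\\
 w^*&=[-0.0907\ \ {-0.1234}\ \ 0.0111\ \ 0]^T.
\end{align*}
The term $i=4$ of \eqref{eq:formula} never exceeds the term $i=0$, which
leaves
\begin{align*}
 \phi_{\wc}(s)=\max\bigl\{&\min\{0,s\},\\
 &\min\{-0.0907,\ s+0.0370\},\\
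 &\min\{-0.1234,\ s+0.3129\},\\
 &\min\{0.0111,\ s-0.7874\}\bigr\}.
\end{align*}
Substitution confirms $\phi_{\wc}(0)=0$ and $\phi_{\wc}(z_i^*)=w_i^*$.

\section{Main Result for Slope-Restricted and Odd Nonlinearities}

\subsection{The Stability LMI and Its Dual}

For odd $\phi$, the matrix $M$ in \eqref{eq:primal} need only be doubly
dominant: it becomes doubly hyperdominant when each off-diagonal entry
$M_{ij}$ is replaced by $-|M_{ij}|$. The corresponding dual in \cite{G24} is
as follows.

\noindent\textbf{Dual LMI (slope-restricted and odd case)}\\
The unknowns are $H\in\mathbb{S}^{n+m}_+$, $f,g\in\R^m_+$, and
$X,Z\in\mathbb{Z}_0^m$, not all zero, and the constraints are
\begin{subequations}\label{eq:odd}
\begin{align}
 &\He\{AH_{11}+BH_{12}^T\}=0,\label{eq:odd-a}\\
 &\Pd(Y)=\Pd(\one f^T+g\one^T),\label{eq:odd-b}\\
 &\Pod(Y)=\Pod(X-Z),\label{eq:odd-c}\\
 &\Pod(X+Z)=-\Pod(\one f^T+g\one^T).\label{eq:odd-d}
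\end{align}
\end{subequations}

\subsection{Extraction of a Destabilizing Nonlinearity}

\begin{Theorem}[{\cite[Theorem 2]{G24}}]\label{th:2}
Let $\|D\|<1$, and let \eqref{eq:odd} have a solution with
$\mathrm{rank}(H)=1$. Define $h_1,h_2,z^*,w^*$ by \eqref{eq:H}. Then:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item $h_1\ne0$.
\item Some odd $\phi_{\wc}\in\slope$ satisfies
$\phi_{\wc}(\pm z_i^*)=\pm w_i^*$ for $i=1,\dots,m$.
\item For any such $\phi_{\wc}$ and $\Phi=\mathrm{diag}_m(\phi_{\wc})$, the
solution of $\Sigma$ from $x(0)=h_1$ is $x(t)=h_1$ $(t\ge0)$. Hence $\Sigma$
is not stable.
\end{enumerate}
\end{Theorem}

\begin{proof}
\underline{proof of (ii)}\ \
Again $Y=wv^T$ with $w:=w^*$ and $v:=z^*-w^*$. By \eqref{eq:odd-b},
$w_iv_i=g_i+f_i\ge0$. For $i\ne j$, \eqref{eq:odd-c} and \eqref{eq:odd-d}
give
\begin{equation*}
 |w_iv_j|=|X_{ij}-Z_{ij}|\le-X_{ij}-Z_{ij}=g_i+f_j.
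\end{equation*}
So $|w_iv_j|\le g_i+f_j$ for all $i,j$, and \eqref{eq:key} holds on
$\{\pm1,\dots,\pm m\}$ once we set
\begin{equation*}
 (w_{-i},v_{-i},f_{-i},g_{-i}):=(-w_i,-v_i,f_i,g_i).
\end{equation*}
Lemma~\ref{lem} gives $\psi$ with slopes in $[0,1]$ and
$\psi(\pm z_i^*)=\pm w_i^*$. The function $s\mapsto-\psi(-s)$ has the same
two properties. So does their average
\begin{equation}\label{eq:oddpart}
 \phi_{\wc}(s):=\tfrac12\bigl(\psi(s)-\psi(-s)\bigr),
\end{equation}
which is odd and hence vanishes at $0$.

\noindent\underline{proof of (i) and (iii)}\ \
In Theorem~\ref{th:1} these were deduced from (ii), the rank condition, and
\eqref{eq:dual-a}. Since \eqref{eq:odd-a} is the same constraint, that
deduction applies unchanged.
\end{proof}

\begin{Remark}\label{rem}
In both theorems, the proof of (ii) uses only the rank condition and the
constraints other than \eqref{eq:dual-a} and \eqref{eq:odd-a}. It therefore
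also proves assertion (ii) of the discrete-time results
\cite[Theorems 6 and 8]{G25}, whose dual LMIs share these constraints. The
bound $\|D\|<1$ enters only in (i) and (iii), through well-posedness.
\end{Remark}

\subsection{Concrete Form and Numerical Example}

For its second example, \cite{G24} reports
\begin{align*}
 z^*&=[-0.9880\ \ 0.1900\ \ {-1.0996}\ \ 0.3368]^T,\\
 w^*&=[-0.1118\ \ 0\ \ {-0.1118}\ \ 0.1118]^T.
\end{align*}
The matrix $D$ of that example has norm greater than one, so we use the data
only to illustrate (ii), as Remark~\ref{rem} permits. Among terms with the
same $w_i$, only one with the least $v_i$ matters. Hence
\begin{align*}
 \psi(s)=\max\bigl\{&\min\{-0.1118,\ s+0.9878\},\\
 &\min\{0,\ s+0.1900\},\\
 &\min\{0.1118,\ s-0.2250\}\bigr\}.
\end{align*}
Substitution confirms $\psi(\pm z_i^*)=\pm w_i^*$, and \eqref{eq:oddpart} is
the required odd nonlinearity.

\section{Conclusions}

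For slopes in $[0,1]$ and $\|D\|<1$, we reproved the two instability theorems
of \cite{G24} from a single interpolation lemma. A rank-one solution of
either dual LMI satisfies \eqref{eq:key}, and a max-min formula turns this
condition into a destabilizing nonlinearity. Dual solutions of higher rank
lie outside the scope of these theorems and of our argument.

\end{document}
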